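# How Many Extra Groups Does Feature Auto-grouping Need? Sharp Computational Limits for Clustered Reduced-rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered reduced-rank learning (CRL) fits a multivariate regression whose coefficient matrix has few distinct rows and low rank. For sparsity or low rank alone, a design with condition number $\kappa$ can be handled efficiently by fitting a model about $\kappa$ times larger than the target. We determine the corresponding price for feature grouping, assuming $\mathrm P\ne\mathrm{NP}$. If the rank $r$ is at least a $\kappa$-dependent multiple of $\log q_*$, the least number of groups with which a polynomial-time algorithm can match the best $q_*$-group fit has exact order $q_*^{\lceil\kappa\rceil}$. Thus arbitrarily slight collinearity squares the number of groups, and the exponent jumps again past every integer. If $r\le\log_2q_*$, the answer is $q_*\,\Theta(\kappa)^{r/2}$, and a single formula connects the two regimes. We also show that the usual CRL iteration can have spurious fixed points with exponentially many groups. An averaged iteration with the same subproblem has fixed points that fit at least as well as the global optimum, at any condition number.

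## 1. Introduction

Let $Y\in\mathbb R^{n\times m}$ hold $m$ responses and let $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ hold $p$ features. When most features matter, a regression can still be made interpretable by forcing many of them to share their coefficients. For one response, this idea appears as equisparsity, grouping pursuit and homogeneity pursuit (She, 2010; Shen and Huang, 2010; Ke et al., 2015). She, Shen and Zhang (2021), hereafter SSZ, combined it with rank reduction. Their CRL method minimizes a loss over
$$\mathcal S(q,r)=\{B\in\mathbb R^{p\times m}:\ \|B\|_{2,\mathcal C}\le q,\ \operatorname{rank}(B)\le r\},$$
where $\|B\|_{2,\mathcal C}$ counts the distinct rows of $B$, that is, its feature groups.

For the quadratic loss, SSZ prove that a global minimizer has prediction error $O(\sigma^2\{(q+m)r+p\log q\})$ on every design. They also give an oracle inequality for coefficients that are only approximately grouped. They ask whether a global minimizer is really needed, and show that fixed points of a projected gradient iteration attain the same rate under a regularity condition. At a step size that guarantees descent, the eigenvalue form of that condition requires a restricted condition number below 2.

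In sparse and low-rank regression, this obstacle is removed by enlarging the model. Hard thresholding with $O(\kappa^2s)$ variables matches the best fit with $s$ variables (Jain et al., 2014). Better algorithms need only $O(\kappa s)$, and the same holds for rank (Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Extra centers are also a standard remedy in K-means (Makarychev et al., 2016), which is the case $X=I$. It is natural to expect that a modest number of extra groups would rescue CRL. We know of no earlier result that quantifies this for correlated features.

This paper determines how many groups are needed. Its contributions are the following.

- Outside the regime of very small rank, the number of groups needed has order $q_*^{\lceil\kappa\rceil}$. The algorithm and the NP-hardness bound agree up to a factor depending only on $\kappa$.
- For small rank the number is $q_*\,\Theta(\kappa)^{r/2}$. Dimension reduction therefore has a provable computational role: it turns an exponential dependence on $\kappa$ into a polynomial one.
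- On singular designs, no fixed number of groups suffices, even when two groups fit the data exactly.
- Raising $q$ in the iteration of SSZ does not remove its spurious fixed points until $q$ is exponential in $r$. Averaging $O(\kappa)$ coupled groupings does remove them.

Section 2 formulates the problem and states the main theorem. Section 3 gives the lower and upper bounds. Section 4 treats fixed points, and Section 5 concludes. The appendix contains the proofs.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $[k]=\{1,\dots,k\}$. The condition number of a design $X$ means $\lambda_{\max}(X^TX)/\lambda_{\min}(X^TX)$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. They may change from line to line.

## 2. Clustered Reduced Rank Regression with Extra Groups

Fix integers $q_*\ge2$ and $r\ge1$, and a number $\kappa\ge1$. An instance is a rational pair $(X,Y)$ in which $X$ has condition number at most $\kappa$. The benchmark is
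$$\mathrm{OPT}=\min_{B\in\mathcal S(q_*,r)}\|Y-XB\|_F^2 .$$
Given $q$, $\alpha\ge1$ and $\varepsilon>0$, the task is to find $\hat B$ with
$$\|\hat B\|_{2,\mathcal C}\le q,\qquad \|Y-X\hat B\|_F^2\le\alpha\,\mathrm{OPT}+\varepsilon\|Y\|_F^2. \tag{1}$$
Call $(q,\alpha)$ *attainable* if (1) can be solved in polynomial time for every fixed $m$ and $\varepsilon$. Call it *hard* if (1) is NP-hard for some fixed $m$ and $\varepsilon$. Define
$$Q=Q(q_*,r,\kappa)=\min\{q:\ (q,1)\text{ is attainable}\}.$$
Clearly $Q\ge q_*$. K-means can be solved exactly in polynomial time when $q_*$ and $m$ are fixed (Inaba et al., 1994). The formulation thus isolates the difficulty caused by the design.

**Theorem 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) For every $\kappa$ there are $c_\kappa,C_\kappa>0$ such that, whenever $r\ge C_\kappa\log q_*$,*
$$c_\kappa\,q_*^{\lceil\kappa\rceil}\le Q\le q_*^{\lceil\kappa\rceil}.$$

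*(b) If $r\le\log_2q_*$, then*
$$q_*(c\kappa)^{r/2}\le Q\le q_*(C\kappa)^{r/2}.$$

*(c) If $r\le\sqrt{q_*}$, then, uniformly in all three parameters,*
$$\log Q\asymp\log q_*+r\log\Big(1+\frac{\kappa\log q_*}{r}\Big).$$

**Remark 1.** *Comparison with variable selection.* Collinearity costs a factor $O(\kappa)$ in the number of selected variables, but raises the number of groups to the power $\lceil\kappa\rceil$. In regime (a), $q_*$ groups suffice at $\kappa=1$. Order $q_*^2$ is needed at $\kappa=1.01$, and order $q_*^3$ at $\kappa=2.01$. For large $q_*$, this regime includes the case where $q_*$ is polynomial in $r$, in which SSZ establish minimax optimality.

**Remark 2.** *The role of rank.* In regime (b), $Q$ is linear in $q_*$. A group label stores $r^{-1}\log_2Q$ bits per latent coordinate, so the overhead is $\frac12\log_2\kappa+O(1)$ bits per coordinate. For rank one, $Q\asymp q_*\sqrt\kappa$.

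## 3. Computational Analysis of Clustered Reduced-rank Learning

### 3.1 Universal lower bounds

The following bounds apply to all polynomial-time algorithms and put no restriction on the rank of the output.

**Theorem 2.** *Let $T\ge1$ be an integer and let $\kappa>T$. There are $\alpha>\max\{1,\kappa/(15T)\}$ and $c_\kappa,C_\kappa>0$ such that $(q,\alpha)$ is hard whenever*
$$q_*\ge C_\kappa,\qquad r\ge C_\kappa\log q_*,\qquad q\le c_\kappa\,q_*^{T+1}.$$

**Theorem 3.** *Let $d\le r$ and $N\le q_*$. Suppose that $N$ points of the unit ball of $\mathbb R^d$ have a convex hull of volume $(2\varrho/\sqrt d)^d>0$. Then $(q,\alpha)$ is hard whenever $\kappa>1$ and*
$$q<\lfloor q_*/N\rfloor\Big(\frac{\kappa\varrho^2}{36\alpha}\Big)^{d/2}.$$

Both proofs build a design with a subspace of low curvature. A satisfying assignment of a label cover instance gives a grouping whose rounding error lies in that subspace. If there is no good assignment, the vectors in the subspace behave like Gaussian noise and do little to help any grouping.

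Encoding label cover in a subspace is a technique of Guruswami et al. (2016) and Briët et al. (2017). The new ingredients are the targets to be grouped and the analysis that allows far more than $q_*$ groups. In Theorem 2, each target row is a sum of many nearly orthogonal centroids. With $o(q_*^{T+1})$ groups, a fitted row typically captures at most $T$ of them.

**Corollary 1.** *Let $m=1$ and allow singular designs. For every fixed $q$, given that $y=X\beta^*$ for a vector $\beta^*$ with at most two distinct values, it is NP-hard to find $\hat\beta$ with at most $q$ values and*
$$|y-X\hat\beta|^2\le|y|^2/(40q^2).$$
*Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator with at most $q$ values has prediction risk $\sigma^2p^{O(1)}$ for all designs, all two-valued $\beta^*$ and all sub-Gaussian noise of scale $\sigma$.*

By SSZ, the global minimizer has risk $O(\sigma^2p)$ in this setting. Zhang et al. (2014) proved a separation of a similar kind for sparse regression.

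### 3.2 Upper bounds

Fix a centroid matrix $\Theta\in\mathbb R^{q_*\times m}$ with rows $\theta_a$, and put $\lambda=\max_j|x_j|^2/\kappa$. For a row-stochastic matrix $F\in\mathbb R^{p\times q_*}$, define
$$R_\Theta(F)=\|Y-XF\Theta\|_F^2+\lambda\sum_{j=1}^pv_j(F),\qquad v_j(F)=\sum_aF_{ja}|\theta_a|^2-\Big|\sum_aF_{ja}\theta_a\Big|^2. \tag{2}$$
This function is convex in $F$, because $X^TX\succeq\lambda I$. It equals the loss when $F$ is binary. Such a diagonal shift goes back to Hammer and Rubin (1970).

The algorithm minimizes (2) for each $\Theta$ in a grid. It then rounds the rows of $F\Theta$, without bias, to a larger set of centroids for which the variance is at most $v_j(F)/\kappa$.

**Theorem 4.** *Let $T\ge1$ be an integer and put $q_T=\binom{q_*+T-1}{T}\le q_*^T$. The pairs*
$$\big(q_T,\ \max\{1,\kappa/T\}\big)\qquad\text{and}\qquad\big(q_T\,(C\lceil\kappa/T\rceil)^{r/2},\ 1\big)$$
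*are attainable. The algorithm is deterministic and its output has rank at most $r$. For fixed $q_*,m,\kappa,T$, its running time is polynomial in the input length and $1/\varepsilon$.*

**Remark 3.** *The constant in the oracle inequality.* Suppose that $q_*$ is large and $r\ge C_\kappa\log q_*$. Theorems 2 and 4 show that, unless $\mathrm P=\mathrm{NP}$, the best approximation factor with $q_*^T$ groups has order $\max\{1,\kappa/T\}$. It equals one exactly when $T\ge\kappa$.

With zero noise, this factor is the leading constant in the oracle inequality of SSZ (their Corollary 1). The hard instances with finite $\kappa$ are only approximately equisparse, whereas our Corollary 1 concerns a correctly specified model.

## 4. Computation by Fixed Points

Theorem 4 searches over centroids, so its running time has a high degree. We now turn to iterations of the kind used by SSZ. Let $l(B)=l_0(XB;Y)$ be differentiable, and let $\mathcal P$ denote the possibly set-valued Euclidean projection onto $\mathcal S(q,r)$. Computing $\mathcal P$ is a rank-constrained K-means problem. The fixed points studied by SSZ satisfy
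$$\hat B\in\mathcal P\{\hat B-\nabla l(\hat B)/\rho\}, \tag{3}$$
where $\rho$ is the inverse step size.

### 4.1 Spurious fixed points

**Theorem 5.** *Suppose that $2r\le q\le(c\kappa)^r$. There are a design $X$ with condition number at most $\kappa$ and a matrix $B^*\in\mathcal S(2r,r)$ with the following property. For the noiseless loss $l(B)=\|XB^*-XB\|_F^2/2$, some $\hat B$ with $\|\hat B-B^*\|_F\ge\|B^*\|_F$ satisfies (3) for every $\rho\ge\|X\|_2^2$.*

The projection here is exact. The failure is therefore different from that of Lloyd's algorithm in high dimensions (Lederman et al., 2026).

### 4.2 Averaged CRL

Keep $T$ matrices $B_1,\dots,B_T\in\mathcal S(q,r)$, all initialized at some $B^{[0]}$. Their mean $\bar B$ is the estimate, and it has at most $q^T$ groups. One iteration has two steps.

1. For each $t$, compute
$$B_t^+\in\mathcal P\Big\{\frac{B_t+\bar B}{2}-\frac{T+1}{2\rho}\nabla l(\bar B)\Big\}. \tag{4}$$
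Equivalently, $B_t^+$ minimizes over $\mathcal S(q,r)$ the function
$$g_t(B)=\Big\langle\nabla l(\bar B)+\frac{\rho}{T+1}(B_t-\bar B),\,B-B_t\Big\rangle+\frac{\rho}{T+1}\|B-B_t\|_F^2 .$$
2. For one index $t$ with the smallest $g_t(B_t^+)$, replace $B_t$ by $B_t^+$.

A *fixed point* is a tuple for which $B_t^+=B_t$ is allowed in (4) for all $t$. The case $T=1$ is (3).

**Theorem 6.** *(a) Let $l$ be $\mu$-strongly convex and $\rho$-strongly smooth in $B$, and let $T\ge2\rho/\mu-1$. Then every fixed point satisfies $l(\bar B)\le\min_{\mathcal S(q,r)}l$. Moreover, the iterates satisfy*
$$\min_{0\le k<K}l(\bar B^{[k]})\le\min_{\mathcal S(q,r)}l+\frac TK\Big\{l(B^{[0]})-\min_{\mathbb R^{p\times m}}l\Big\}.$$

*(b) Let $l_0$ be any differentiable loss and let $B^*\in\mathcal S(q,r)$. Suppose that $E=-\nabla l_0(XB^*;Y)$ is centered and sub-Gaussian with scale $\sigma$. Assume that for some $\delta>0$,*
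$$\langle\nabla l(B)-\nabla l(B^*),B-B^*\rangle\ge\frac{\rho}{T+1}\|B-B^*\|_F^2+\delta\|XB-XB^*\|_F^2 \tag{5}$$
*whenever $B$ is a mean of $T$ elements of $\mathcal S(q,r)$. Then every fixed point satisfies*
$$\mathbb E\|X\bar B-XB^*\|_F^2\lesssim\frac{\sigma^2T}{\delta^2}\{(Tq+m)r+p\log q\}.$$

**Remark 4.** *Regularity.* For least squares with $\rho=\|X\|_2^2$, condition (5) holds with $\delta=1-\kappa/(T+1)$. The requirement $\kappa<2$ of SSZ thus becomes $\kappa<T+1$. The exponent $T$ in part (a) is within a factor of two of the optimal exponent in Theorem 1(a). The proof adds a quadratic term to the loss, as Axiotis and Sviridenko (2021) do for sparsity.

## 5. Conclusions

The price of replacing global optimization in CRL by an efficient algorithm can be measured in extra groups. It is $q_*^{\lceil\kappa\rceil}$ for large rank and $q_*\,\Theta(\kappa)^{r/2}$ for small rank. On worst-case designs, a single short list of feature groups is therefore much harder to obtain than a short list of variables. An average of $O(\kappa)$ groupings is a more compact description of the fit, and it has a fixed-point theory at every condition number.

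Our lower bounds concern the worst case. It remains to understand correlated random designs, and to find the exact approximation factor when $T<\kappa$.

## Appendix A. Technical Details

### A.1 The reduction

A label cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labelling $\ell:\mathcal V\to[R]$ satisfies $e=uv$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following theorem of Guruswami et al. (2016), in the form stated by Briët et al. (2017).

**Smooth label cover.** *For all $\zeta,\gamma>0$ there are integers $R,R',t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish between two cases. In the YES case, some labelling satisfies all edges. In the NO case, every labelling satisfies less than a $\zeta$ fraction of them. This holds for instances with these properties:*

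1. *For every $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
3. *Any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.*

Let $\mathcal H$ be the space of families $f=(f_v)_{v\in\mathcal V}$, with $f_v\in\mathbb R^R$, such that
$$\sum_{i\in\pi_{eu}^{-1}(j)}f_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}f_v(i)\qquad\text{for all }e=uv,\ j\in[R'].$$
The next lemma is a scale-free form of the decoding argument in those papers.

**Lemma A.1.** *Given $\eta\in(0,1)$, one can choose $\zeta,\gamma$ so that the following holds in the NO case. For every $f\in\mathcal H$, fewer than $\eta|\mathcal V|$ vertices have $\|f_v\|_\infty>\eta|f_v|$.*

*Proof.* Take $\zeta=\eta^6/64$, which fixes $t$. Put $M=16t^2/\eta^2$ and $\gamma=\eta^2/(4M^2)$. Suppose that the set $\mathcal V_0$ of such vertices has size at least $\eta|\mathcal V|$.

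For $v\in\mathcal V_0$, let $L_v=\{i:|f_v(i)|\ge\eta|f_v|/(4t)\}$, so that $|L_v|\le M$. Call an edge inside $\mathcal V_0$ good if $\pi_{ev}$ is injective on $L_v$ at both endpoints. By properties 1 and 3 and regularity, the fraction of good edges is at least $\eta^2/2-\gamma M^2=\eta^2/4$.

Take a good edge $uv$ with $|f_u|\ge|f_v|$, and take $i$ with $|f_u(i)|>\eta|f_u|$. The other entries in the fiber of $i$ lie outside $L_u$. Hence the sum over this fiber exceeds $3\eta|f_u|/4\ge3\eta|f_v|/4$ in absolute value. The corresponding fiber at $v$ has the same sum and at most one element of $L_v$. It therefore contains an $i'$ with $|f_v(i')|>\eta|f_v|/2$.

Now label each $v\in\mathcal V_0$ independently and uniformly from $\{i:|f_v(i)|>\eta|f_v|/2\}$. This set has at most $4/\eta^2$ elements. The expected fraction of satisfied edges is at least $(\eta^2/4)^3=\zeta$, a contradiction. ∎

A *source* is a map $\psi:\mathcal I\times[k]\to\mathbb Q^d$ with at most $q_*$ values, where $\mathcal I$ is finite and $d\le r$. Let $s$ be uniform on $\mathcal I$. Let $\omega_1,\omega_2,\dots$ be uniform on $[k]$, independent of each other and of $s$. Put
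$$z(s)=\frac1k\sum_{h=1}^k\psi(s,h),\qquad\xi(s,h)=\psi(s,h)-z(s),$$
$$\Sigma_s=\frac1k\sum_{h=1}^k\xi(s,h)\xi(s,h)^T,\qquad\Sigma=\mathbb E\Sigma_s .$$
Call a finite sequence of $d\times d$ matrices $(A_i)$ *$\eta$-flat* if $\max_i\|A_i\|_F^2\le\eta^2\sum_i\|A_i\|_F^2$. Associate with it the random vector
$$W=\sum_iA_i\,\xi(s,\omega_i). \tag{6}$$
For $\kappa\in(1,\infty]$, define
$$\mathsf{yes}=\Big(\frac1{\mathbb E|z|^2}+\frac{\kappa}{\operatorname{tr}\Sigma}\Big)^{-1},\qquad \mathsf{no}=\lim_{\eta\downarrow0}\ \inf\big\{\mathbb E|z+W-\beta|^2+\kappa^{-1}\mathbb E|W|^2\big\}.$$
The infimum is over $\eta$-flat sequences and functions $\beta(s,\omega)$ with at most $q$ values. It increases as $\eta$ decreases, so the limit exists.

**Lemma A.2.** *Let $\kappa^{-1/2}$ be rational and let $\mathsf{yes}<\nu<\mathsf{no}$. Among instances with condition number at most $\kappa$ and $\|Y\|_F^2=p\,\mathbb E|z|^2$, it is NP-hard to distinguish these two cases:*

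- *some $B\in\mathcal S(q_*,r)$ has loss at most $p\cdot\mathsf{yes}$;*
- *every $B$ with at most $q$ distinct rows has loss greater than $p\nu$.*

*In particular, $(q,\alpha)$ is hard if $\alpha\cdot\mathsf{yes}<\mathsf{no}$.*

*Proof.* Take $\eta$ small, and take a label cover instance as in Lemma A.1. Index the features by triples $(v,\omega,s)\in\mathcal V\times[k]^R\times\mathcal I$. Let $U\subset\mathbb R^p$ consist of the vectors
$$(v,\omega,s)\mapsto\sum_{a=1}^d\sum_{i=1}^Rf^a_v(i)\,\xi_a(s,\omega_i),\qquad f^1,\dots,f^d\in\mathcal H .$$
The orthogonal projection $\Pi$ onto $U$ is rational and computable in polynomial time. Set $n=p$, $m=d$ and
$$X=I-(1-\kappa^{-1/2})\Pi .$$
Let $Y$ have rows $z(s)$. Since $\xi(s,\cdot)$ has mean zero, $\Pi Y=0$. Consequently,
$$\|Y-XB\|_F^2=\|Y+\Pi B-B\|_F^2+\kappa^{-1}\|\Pi B\|_F^2. \tag{7}$$

In the YES case, let $\ell$ satisfy all edges, and let $B^\circ$ have rows $\psi(s,\omega_{\ell(v)})$. The family $f_v(i)=1\{i=\ell(v)\}$ belongs to $\mathcal H$, so the columns of $B^\circ-Y$ lie in $U$. For a scalar $b$, the matrix $bB^\circ\in\mathcal S(q_*,r)$ therefore has loss
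$$p\{(1-b)^2\,\mathbb E|z|^2+b^2\kappa^{-1}\operatorname{tr}\Sigma\}.$$
The minimum over $b$ is $p\cdot\mathsf{yes}$.

In the NO case, take any $B$ with at most $q$ distinct rows. The rows of $\Pi B$ at a vertex $v$ have the form (6), with matrices $A_{v,i}$. Each of the $d^2$ matrix entries, as a function of $(v,i)$, belongs to $\mathcal H$. By Lemma A.1, $(A_{v,i})_i$ is $\eta$-flat for all but a $d^2\eta$ fraction of the vertices. Thus (7) is at least $p(1-d^2\eta)$ times the infimum in the definition of $\mathsf{no}$. This exceeds $p\nu$ for small $\eta$.

For the last claim, choose $\nu$ and $\varepsilon$ with $\alpha\cdot\mathsf{yes}+\varepsilon\,\mathbb E|z|^2<\nu<\mathsf{no}$. A solution of (1) then decides between the cases. ∎

The inequalities needed below are strict. We may therefore decrease $\kappa$ slightly and assume that $\kappa^{-1/2}$ is rational.

### A.2 Proof of Theorem 2

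Fix an integer $k>3T$ and put $\tau=\sqrt{3T/k}$. Let $\delta>0$ be small and set $\epsilon=\delta^4/2$. In this proof, $C$ may depend on $\kappa,T,k$, but not on $\delta,\eta,q_*$.

*Step 1: the source.* Let $d$ be the least perfect square with $d\ge6\epsilon^{-2}\log q_*$. Take $q_*$ so large that $q_*\ge d^5$. We claim that there are $u_1,\dots,u_{q_*}\in\{\pm d^{-1/2}\}^d$ with the following properties, where $u$ is uniform on this list:
$$|\langle u_a,u_{a'}\rangle|\le\epsilon\ \ (a\ne a'),\qquad|\mathbb Eu|\le d^{-2},\qquad\frac{I}{2d}\preceq\operatorname{Cov}(u)\preceq\mathbb Euu^T\preceq\frac{2I}{d}, \tag{8}$$
$$\mathbb E\big(u^TAu-\operatorname{tr}A/d\big)^2\le3\|A\|_F^2/d^2\qquad\text{for all }A. \tag{9}$$

To see this, choose all signs at random. By Hoeffding's inequality, the first property fails with probability at most $1/q_*$. Consider the empirical means of $u$, $uu^T$ and $(uu^T-I/d)^{\otimes2}$. Each averages $q_*$ independent terms of Euclidean norm at most one. By Chebyshev's inequality, each is within $d^{-2}$ of its expectation with probability at least $1-1/d$. For a uniformly random sign vector, the mean is zero, the covariance is $I/d$, and (9) holds with the constant 2. The claim follows.

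Take $\mathcal I=[q_*]^k$ and $\psi(s,h)=k\,u_{s_h}$. With $\chi_{ih}=k1\{\omega_i=h\}-1$, we have
$$z=\sum_{h=1}^ku_{s_h},\qquad\xi(s,\omega_i)=\sum_{h=1}^k\chi_{ih}u_{s_h},\qquad\Sigma=k(k-1)\operatorname{Cov}(u)\succeq I/d .$$
Since $\mathbb E|z|^2\le k+C\delta$ and $\operatorname{tr}\Sigma\le k^2$,
$$\mathsf{yes}\le\frac{k^2}{k+\kappa}+C\delta. \tag{10}$$
We will show that, if $q/q_*^{T+1}$ is small enough in terms of $k,T,\delta$, then
$$\mathsf{no}\ge k-\frac{T}{1-\tau}-C\delta. \tag{11}$$

Fix an $\eta$-flat sequence and a function $\beta$ with at most $q$ values. We may assume that $\mathbb E|z+W-\beta|^2+\kappa^{-1}\mathbb E|W|^2\le k$. Then $\mathbb E|\beta|^2\le C$, and
$$\frac1d\sum_i\|A_i\|_F^2\le\sum_i\operatorname{tr}(A_i\Sigma A_i^T)=\mathbb E|W|^2\le\kappa k. \tag{12}$$

*Step 2: the matrices $A_i$ act like scalars.* Put $a_i=\operatorname{tr}A_i/d$ and $w_h=\sum_ia_i\chi_{ih}$. Then
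$$\langle u_{s_h},W\rangle-w_h=\sum_i\chi_{ih}(u_{s_h}^TA_iu_{s_h}-a_i)+\sum_{h'\ne h}\sum_i\chi_{ih'}\,u_{s_h}^TA_iu_{s_{h'}}.$$
In each sum over $i$, the terms are independent and centered given $s$. For $h'\ne h$, (8) gives $\mathbb E(u_{s_h}^TA_iu_{s_{h'}})^2\le4\|A_i\|_F^2/d^2$. Together with (9) and (12), this yields
$$\mathbb E(\langle u_{s_h},W\rangle-w_h)^2\le C/d\le C\delta^2. \tag{13}$$

Also, $a_i^2\le\|A_i\|_F^2/d$. Hence $\sum_ia_i^2\le C$ and, by flatness, $\sum_ia_i^4\le C\eta^2$. The variance $\varsigma^2=\mathbb Ew_h^2$ is the same for all $h$, and expanding the fourth power gives
$$\mathbb Ew_h=0,\qquad\varsigma^2\le C,\qquad\mathbb Ew_h^4\le3\varsigma^4+C\eta^2. \tag{14}$$

*Step 3: a fitted row captures at most $T$ summands.* For each value $b$ of $\beta$ with $|b|\le1/\delta$, let
$$N_b=\{a\in[q_*]:|\langle u_a,b\rangle|>\delta\}.$$
With suitable signs,
$$\delta|N_b|\le\Big\langle\sum_{a\in N_b}\pm u_a,\,b\Big\rangle\le\delta^{-1}\sqrt{|N_b|+\epsilon|N_b|^2}.$$
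It follows that $|N_b|\le2\delta^{-4}$. The probability that some $N_b$ contains $s_h$ for $T+1$ indices $h$ is thus at most
$$q\binom{k}{T+1}\Big(\frac{2}{\delta^4q_*}\Big)^{T+1}.$$
We take $q/q_*^{T+1}$ so small that this is at most $\delta^2$.

Let $\mathcal G$ be the event that no $N_b$ does so, that $s_1,\dots,s_k$ are distinct, and that $|\beta|\le1/\delta$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\delta^2$. On $\mathcal G$, the set $J=\{h:s_h\in N_\beta\}$ has at most $T$ elements. The Gram matrix of $u_{s_1},\dots,u_{s_k}$ has norm at most $1+k\epsilon$ there, so
$$(1+k\epsilon)|z+W-\beta|^2\ge\sum_{h\notin J}\langle u_{s_h},z+W-\beta\rangle^2.$$

On $\mathcal G$ and for $h\notin J$, we have $|\langle u_{s_h},z\rangle-1|\le k\epsilon$ and $|\langle u_{s_h},\beta\rangle|\le\delta$. By (13), replacing each inner product above by $1+w_h$ changes the expectation on $\mathcal G$ by at most $C\delta$. By (14) and the Cauchy–Schwarz inequality, removing the restriction to $\mathcal G$ also costs at most $C\delta$. Therefore,
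$$\mathbb E|z+W-\beta|^2\ge k+k\varsigma^2-\mathbb E\max_{|J|=T}\sum_{h\in J}(1+w_h)^2-C\delta. \tag{15}$$

*Step 4: conclusion.* By (14),
$$\mathbb E\max_{|J|=T}\sum_{h\in J}w_h^2\le\Big(T\sum_{h=1}^k\mathbb Ew_h^4\Big)^{1/2}\le\tau k\varsigma^2+C\eta .$$
Since $(1+w)^2\le(1-\tau)^{-1}+w^2/\tau$, the expected maximum in (15) is at most $T/(1-\tau)+k\varsigma^2+C\eta$. Letting $\eta\downarrow0$ proves (11).

As $\delta\downarrow0$, the ratio of the bounds (11) and (10) tends to
$$\Big(1+\frac\kappa k\Big)\Big(1-\frac{T}{k(1-\tau)}\Big).$$
For large $k$, this is $1+(\kappa-T)/k+o(1/k)$, which exceeds one. For $k=12T$, it exceeds $5\kappa/(72T)>\kappa/(15T)$. Take the better of these choices, fix $\delta$ small enough, and apply Lemma A.2. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

After a small perturbation, the $N$ points are rational. Let $P$ be their convex hull and put $J=\lfloor q_*/N\rfloor$. Choose rational $t_1,\dots,t_J$, with $t_1=0$, so that the sets $t_j+P/2$ are disjoint.

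*The source.* Let $y_0$ be uniform on $P$. Couple it to a random point $y\in P$ that takes finitely many rational values with rational probabilities, with $\mathbb E|y-y_0|^2$ as small as we please. For each value of $y$, choose a rational distribution $\pi_y$ on the $N$ points with mean $y$. Put $\bar\pi=\mathbb E\pi_y$.

The symbol $s$ determines $y$ and an independent uniform index $j\in[J]$. Given $s$, let $\psi(s,\omega_1)$ be $t_j$ plus a point drawn from $(\pi_y+\bar\pi)/2$. All probabilities are rational, so this is a source for suitable $\mathcal I$ and $k$. It satisfies
$$z=t_j+\frac{y+\mathbb Ey}{2},\qquad\operatorname{tr}\Sigma\le1,\qquad\Sigma_s\succeq\tfrac12\operatorname{Cov}(\bar\pi)\succeq\tfrac12\Sigma. \tag{16}$$
Moreover, $\operatorname{Cov}(\bar\pi)\succeq\operatorname{Cov}(y)\succ0$. From (16), $\mathsf{yes}\le1/\kappa$.

*A Gaussian limit.* Let $e_q(Z)$ be the least $L^2$ distance from $Z$ to a random vector with at most $q$ values. This quantity is homogeneous, and it is 1-Lipschitz in the law of $Z$ for the quadratic Wasserstein distance.

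Take $\eta\downarrow0$ and flat sequences along which $e_q(z+W)^2$ has a limit at most $\mathsf{no}$. Put $b^2=\sum_i\|A_i\|_F^2$. If $b=0$ infinitely often, set $G=0$ below. Otherwise, pass to a subsequence along which $b^{-2}\sum_iA_i\Sigma_sA_i^T$ converges for every $s$. The limits are nonzero, since $\Sigma_s\succ0$.

By flatness and the Lindeberg theorem, $W/b$ converges in law, given $s$, to a centered Gaussian vector. Second moments converge as well, so the convergence holds in Wasserstein distance. The limit does not have finite support. Hence $b\to\infty$ would force $e_q(z+W)\to\infty$, and we may assume that $b$ converges. We obtain
$$\mathsf{no}\ge e_q(z+G)^2,\qquad G\mid s\sim N(0,\Gamma_s).$$

By (16), $\Gamma_s\succeq\Gamma/2$, where $\Gamma=\mathbb E\Gamma_s$. These matrices have a common range. Taking determinants on that range, we bound the mutual information by
$$I(s;G)\le\mathbb E\,\mathrm{KL}\{N(0,\Gamma_s)\,\|\,N(0,\Gamma)\}=\frac12\,\mathbb E\log\frac{\det\Gamma}{\det\Gamma_s}\le\frac d2\log2 .$$

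*An entropy bound.* Let $z_0=t_j+(y_0+\mathbb Ey)/2$, taken independent of $G$ given $s$. Its differential entropy is
$$h(z_0)=\log J+d\log(\varrho/\sqrt d).$$
If $\beta$ takes at most $q$ values, then $I(z_0;\beta,G)\le\log q+\frac d2\log2$. The Gaussian law maximizes entropy for a given second moment, so
$$\mathbb E|z_0+G-\beta|^2\ge\frac{d}{2\pi e}\exp\Big\{\frac2d\,h(z_0\mid\beta,G)\Big\}\ge\frac{\varrho^2}{4\pi e}\Big(\frac Jq\Big)^{2/d}.$$
Since $4\pi e<36$, taking $y$ close enough to $y_0$ gives
$$\mathsf{no}\ge\frac{\varrho^2}{36}\Big(\frac Jq\Big)^{2/d}.$$
Theorem 3 now follows from Lemma A.2.

For Corollary 1, take $d=1$, the two points $\pm1$, $q_*=2$ and $\kappa=\infty$. Then $\mathsf{yes}=0$, $\mathsf{no}\ge1/(36q^2)$ and $\mathbb E|z|^2\le1$. This proves the first assertion.

For the second, add independent random signs of size $\sigma$ to the response, where $\sigma$ is a sufficiently small inverse polynomial in $p$. In the YES case, Markov's inequality shows that the estimator fits the original response with loss at most $p/(40q^2)$ with probability at least $1/2$. In the NO case, it never does. ∎

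### A.4 Proof of Theorem 4

For a finite set $\mathcal K\subset\mathbb R^r$ and $x\in\operatorname{conv}\mathcal K$, define
$$V_{\mathcal K}(x)=\min\{\mathbb E|\theta-x|^2:\ \theta\text{ is a random element of }\mathcal K,\ \mathbb E\theta=x\}.$$
This is the dual quantization error of Pagès and Wilbertz (2012). Part (a) of the next lemma is Maurey's empirical method (Pisier, 1981).

**Lemma A.3.** *Let $|\mathcal K|=N$.*

*(a) For every integer $T\ge1$, some $\mathcal K'\supset\mathcal K$ with at most $\binom{N+T-1}{T}$ points satisfies $V_{\mathcal K'}\le V_{\mathcal K}/T$ on $\operatorname{conv}\mathcal K$.*

*(b) For every $K\ge1$, some $\mathcal K'\supset\mathcal K$ with at most $N(CK)^{r/2}$ points satisfies $V_{\mathcal K'}\le V_{\mathcal K}/K$ on $\operatorname{conv}\mathcal K$.*

*Proof.* For (a), let $\mathcal K'$ consist of all means of $T$ elements of $\mathcal K$, and average $T$ independent copies of $\theta$.

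For (b), it suffices to obtain $V_{\mathcal K'}\le CV_{\mathcal K}/K$ when $K=4^J$ for an integer $J\ge0$.

*Step 1: a graded mesh.* For $0\le j\le J$, put $\delta_j=2^{-j-J}$. Take a $\delta_j$-net of the ball of radius $2\cdot4^{-j}$ about the origin, with at most $(5\cdot2^{J-j})^r$ points. Let $\mathcal N$ be the union of these nets and $\{0\}$, so that $|\mathcal N|\le(CK)^{r/2}$. We claim that
$$V_{\mathcal N}(x)\le16|x|/K\qquad\text{for }|x|\le1. \tag{17}$$

Suppose that $|x|\le4^{-j}$. For any unit vector $u$, the point $y$ of the $j$th net nearest to $x+\delta_ju$ satisfies $|y-x|\le2\delta_j$ and $\langle y-x,u\rangle\ge0$. Hence no hyperplane strictly separates $x$ from the net points within distance $2\delta_j$. So $x$ lies in their convex hull, and
$$V_{\mathcal N}(x)\le4\delta_j^2=4^{1-j}/K.$$
This proves (17) for $|x|\ge1/K$.

If $0<|x|<1/K$, round the point $x/(K|x|)$ in this way with probability $K|x|$, and return zero otherwise. The result has mean $x$ and second moment at most $5|x|/K$. Thus (17) holds.

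*Step 2: where to place the meshes.* We construct fewer than $3N$ pairs $(a,R)$ such that every $x\in\operatorname{conv}\mathcal K\setminus\mathcal K$ has a pair with
$$|x-a|\le R,\qquad|x-a|\,R\le C\,V_{\mathcal K}(x). \tag{18}$$
By (17), the union of $\mathcal K$ and the sets $a+R\mathcal N$ then proves (b).

The pairs are of two kinds. Call a nonempty proper subset $S\subset\mathcal K$ *isolated* if its diameter is smaller than its distance to $\mathcal K\setminus S$. Two isolated sets are nested or disjoint, so there are fewer than $2N$ of them. For each one, fix $a\in S$ and include the pair $(a,\operatorname{dist}(a,\mathcal K\setminus S))$.

Next, order $\mathcal K$ as $a_1,\dots,a_N$, always choosing a point farthest from its predecessors (Gonzalez, 1985). Let $R_i$ be that distance, with $R_1=\infty$. Include the pairs $(a_i,13R_i)$ for $i\ge2$.

Now fix $x$, let $b\in\mathcal K$ be nearest to $x$, and put
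$$\delta=|x-b|,\qquad S=\{b'\in\mathcal K:|b'-b|<\delta/2\},\qquad D=\operatorname{dist}(b,\mathcal K\setminus S)\ge\delta/2 .$$
The set $S$ is proper because $x\notin\operatorname{conv}S$. If a random $\theta\in\mathcal K$ has mean $x$, then
$$\delta\le\mathbb E|\theta-b|\le\delta/2+\mathbb E|\theta-b|^2/D.$$
Since $|\theta-b|\le2|\theta-x|$, we get $V_{\mathcal K}(x)\ge\delta D/8$.

If $D>2\delta$, then $S$ is isolated. Its pair satisfies $|x-a|\le3\delta/2\le R\le2D$, which gives (18).

If $D\le2\delta$, take $b'\in\mathcal K$ at distance $D$ from $b$. The points $a_i$ with $R_i>D/4$ form a $D/4$-net of $\mathcal K$. So $b$ and $b'$ lie within $D/4$ of two distinct such points. The later of the two, say $a_i$, has $D/4<R_i\le3D/2$ and
$$|x-a_i|\le\delta+5D/4\le13D/4\le13R_i.$$
The product in (18) is at most $CD^2\le2C\delta D$, as required. ∎

We turn to the algorithm. We may assume that $\kappa$ is rational, $r\le m$ and $\varepsilon\le1$. Write $L=\max_j|x_j|^2=\kappa\lambda$.

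Because $\mathcal S(q_*,r)$ is a cone, an optimal $B$ has $\|XB\|_F\le\|Y\|_F$. Hence $\|B\|_F\le\|Y\|_F/\sqrt\lambda$. Write its centroid matrix as $SV^T$, where $V\in\mathbb R^{m\times r}$ has orthonormal columns. The entries of $V$ are bounded by one and those of $S$ by $\|Y\|_F/\sqrt\lambda$.

Round these entries to rational grids whose mesh is $\varepsilon/\mathrm{poly}(p,m,\kappa)$ times the respective bound. Since $\|X\|_2^2\le pL$, this changes $XB$ by at most $\varepsilon\|Y\|_F/3$, and it changes the loss by at most $\varepsilon\|Y\|_F^2$. There are $(2pm\kappa/\varepsilon)^{O((q_*+m)r)}$ grid matrices $\Theta$, all of rank at most $r$. Solving the convex quadratic program (2) for each of them, we find $\Theta$ and $F$ with
$$R_\Theta(F)\le\mathrm{OPT}+\varepsilon\|Y\|_F^2.$$

Let $\mathcal K$ be the set of rows of $\Theta$, and work in its linear span. For the first pair in the theorem, apply Lemma A.3(a) and put $K_0=T$. For the second, follow this by Lemma A.3(b) with $K=\lceil\kappa/T\rceil$, and put $K_0=TK\ge\kappa$. The nets have constant size and can be taken rational at the cost of a larger $C$.

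A linear program rounds row $j$ of $F\Theta$ to the resulting set, without bias and with variance at most $v_j(F)/K_0$. Rounding the rows independently gives
$$\mathbb E\|Y-X\hat B\|_F^2\le\|Y-XF\Theta\|_F^2+\frac{L}{K_0}\sum_jv_j(F)\le\max\{1,\kappa/K_0\}\,R_\Theta(F).$$
To remove the randomness, fix the rows one at a time without increasing the conditional expectation of the loss. Rescaling $\varepsilon$ completes the proof. ∎

### A.5 Proof of Theorem 1

(a) The upper bound is Theorem 4 with $T=\lceil\kappa\rceil$. For $\kappa>1$ and large $q_*$, the lower bound is Theorem 2 with $T=\lceil\kappa\rceil-1$. The other cases follow from $Q\ge q_*$ after decreasing $c_\kappa$.

(b) The upper bound is Theorem 4 with $T=1$. For the lower bound, apply Theorem 3 to the vertices of the cube $[-r^{-1/2},r^{-1/2}]^r$. Here $N=2^r$, $\varrho=1$ and $\lfloor q_*/N\rfloor\ge4^{-r}q_*$.

(c) Write $\ell=\log q_*$, and let $\Lambda$ be the right-hand side of the claim. If $\kappa\ell\le r$, then $\log Q\le\lceil\kappa\rceil\ell\lesssim\Lambda$. Otherwise, Theorem 4 with $T=\lceil r/\ell\rceil$ gives
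$$\log Q\le\ell+r+\tfrac r2\log(C\kappa\ell/r)\lesssim\Lambda .$$

For the lower bound we use a classical volume estimate (Bárány and Füredi, 1988; Gluskin, 1989). For $2d\le N\le2^d$, some $N$ points in the unit ball of $\mathbb R^d$ have a convex hull of volume at least $\{c\sqrt{\log(N/d)}/d\}^d$.

Let $d\le r$, so that $q_*\ge d^2$. Use this estimate with $N=q_*$ if $q_*<2^d$, and use the cube otherwise. Theorem 3 gives
$$\log Q\ge\frac d2\log\big(c\kappa\min\{1,\ell/d\}\big). \tag{19}$$
Recall also that $\log Q\ge\ell$. Let $\kappa_0$ be a large absolute constant and put $u=\kappa\min\{1,\ell/r\}$. There are three cases.

- If $\kappa\le\kappa_0$, then $\Lambda\lesssim\ell$.
- If $u\ge\kappa_0$, then $\Lambda\le2\ell+r\log(1+u)$, and (19) with $d=r$ suffices.
- If $u<\kappa_0<\kappa$, take $d=\lceil\kappa\ell/\kappa_0\rceil\le r$. Then $\kappa\min\{1,\ell/d\}\ge\kappa_0/3$, and (19) gives $\log Q\gtrsim\kappa\ell\gtrsim\Lambda$. ∎

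### A.6 Proof of Theorem 5

Put $t=3/\kappa$, which is at most $1/2$ if $c$ is small. We first find $u_1,\dots,u_q\in\mathbb R^r$ at mutual distances at least $8t$, with
$$A:=\frac rq\sum_au_au_a^T\preceq I.$$

Draw $2q$ independent vectors from $N(0,I/(128r))$. A standard Gaussian $2q\times r$ matrix has expected operator norm at most $\sqrt{2q}+\sqrt r\le2\sqrt{2q}$. So the displayed bound holds for all $2q$ vectors together with probability at least $3/4$. A given pair is closer than $8t$ with probability at most $(Ct)^r$. For small $c$, there are thus at most $q$ close pairs with probability at least $1/2$. Delete one member of each close pair and keep $q$ vectors.

Take $m=r$ and $p=2rq$. Index the features by $(a,k,s)\in[q]\times[r]\times\{\pm1\}$. Let $B^*$ have rows $se_k$, and let $\hat B$ have rows $u_a$. Then
$$B^{*T}B^*=(p/r)I,\qquad\hat B^T\hat B=(p/r)A,\qquad\hat B^TB^*=0 .$$
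In particular, $\|\hat B-B^*\|_F\ge\|B^*\|_F$. Put
$$\Delta=B^*-\hat B,\qquad D=\Delta-tB^*,\qquad H=I-D(D^T\Delta)^{-1}D^T .$$
We have $D^T\Delta=(p/r)\{(1-t)I+A\}$ and $D^TD=(p/r)\{(1-t)^2I+A\}$. Hence $H$ is symmetric. Its eigenvalues are 1 and $t(1-t)/(1-t+b)$, where $b$ ranges over the eigenvalues of $A$. They all lie in $[1/\kappa,1]$.

Set $X=H^{1/2}$. Since $H\Delta=tB^*$, the matrix projected in (3) has rows $u_a\pm t'e_k$, where $t'=t/\rho\le t$. It remains to show that $u_1,\dots,u_q$ are optimal centers for these rows.

Given any $q$ centers, let $n_a$ count those at distance less than $4t'$ from $u_a$. Then $\sum_an_a\le q$. The mean squared error of the rows around $u_a$ is at least $(2-n_a)t'^2$. This is immediate unless $n_a=1$. In that case, if the nearby center is within $2t'$ of $u_a$, it is a nearest center for all these rows, whose variance is $t'^2$. Otherwise, each of these rows is at distance at least $t'$ from every center.

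The overall mean squared error is therefore at least $t'^2$, and $\hat B$ attains this value. ∎

### A.7 Proof of Theorem 6

Write $\lambda=\rho/(T+1)$. Averaging the definition of $g_t$ over $t$ cancels the terms in $\|B_t-\bar B\|_F^2$, and leaves
$$\frac1T\sum_{t=1}^Tg_t(B)=\langle\nabla l(\bar B),B-\bar B\rangle+\lambda\|B-\bar B\|_F^2. \tag{20}$$
At a fixed point, $g_t(B)\ge g_t(B_t)=0$ for all $B\in\mathcal S(q,r)$. Thus (20) is nonnegative on $\mathcal S(q,r)$.

(a) Since $\lambda\le\mu/2$, strong convexity bounds (20) by $l(B)-l(\bar B)$. This proves the claim about fixed points.

For the iterates, define
$$\Phi=l(\bar B)+\frac{\lambda}{2T}\sum_t\|B_t-\bar B\|_F^2 .$$
Replacing $B_t$ by $B_t+D$ changes the sum by $2\langle B_t-\bar B,D\rangle+(1-1/T)\|D\|_F^2$. By smoothness, it changes $l(\bar B)$ by at most
$$\frac1T\langle\nabla l(\bar B),D\rangle+\frac{\rho}{2T^2}\|D\|_F^2.$$
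Because $\rho/T+\lambda(1-1/T)=2\lambda$, the change in $\Phi$ is at most $g_t(B_t+D)/T$. The choice of $t$ and (20) now give
$$T\{\Phi^{[k]}-\Phi^{[k+1]}\}\ge l(\bar B^{[k]})-\min_{\mathcal S(q,r)}l .$$
Sum over $0\le k<K$, using $\Phi^{[0]}=l(B^{[0]})$ and $\Phi^{[K]}\ge\min l$.

(b) Put $\Delta=\bar B-B^*$. Taking $B=B^*$ in (20) gives $\langle\nabla l(\bar B),\Delta\rangle\le\lambda\|\Delta\|_F^2$. Since $\nabla l(B^*)=-X^TE$, condition (5) yields
$$\delta\|X\Delta\|_F^2\le\langle E,X\Delta\rangle. \tag{21}$$

The matrix $X\Delta$ has rank at most $r'=(T+1)r$. Its columns lie in one of at most $q^{pT}$ fixed subspaces, each of dimension at most $q'=(T+1)q$. Let $Z$ be the supremum of $\langle E,A\rangle$ over all matrices $A$ with these two properties and $\|A\|_F=1$.

For each subspace, these matrices have a $1/4$-net with at most $36^{(q'+m+1)r'}$ elements (Candès and Plan, 2011, Lemma 3.1). The difference between such a matrix and its nearest net point is a sum of two matrices of rank at most $r'$ and norm at most $1/4$, with columns in the same subspace. Hence $Z$ is at most twice the maximum over the nets. The sub-Gaussian maximal inequality gives
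$$\mathbb EZ^2\lesssim\sigma^2\{(q'+m)r'+Tp\log q\}.$$
By (21), $\|X\Delta\|_F\le Z/\delta$, which completes the proof. ∎
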